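\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\near}{near}
\DeclareMathOperator{\far}{far}
\DeclareMathOperator{\mil}{mil}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\kl}[2]{D_{\mathrm{KL}}(#1\parallel #2)}

\title{Optimal Near Neighbor Search for $f$-Divergences:\\ One Coordinate Determines the Time--Space Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Searching a large collection of probability distributions for one that is close to a query is a basic task in data analysis. High-dimensional methods for $f$-divergences usually compare the divergence with a Euclidean distance, which loses a constant factor and is often impossible. In this paper, we determine the time--space trade-off of this problem.
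First, we treat distances that are sums of a cost over the coordinates. We give a formula for the trade-off that involves only the hypercontractivity of a single coordinate. We attain it on worst-case data, with preprocessing time essentially equal to the space, and we prove a matching lower bound for data-dependent filter trees.
Next, we show that the formula is exact for every $f$-divergence with $f$ differentiable at $1$, and we prove a dichotomy for all convex $f$. Under an explicit condition on $f$, every approximation factor $c>1$ admits sublinear query time in nearly linear space. When the condition fails, no constant factor admits strongly sublinear query time with polynomial preprocessing, unless the Strong Exponential Time Hypothesis is false. We also obtain the trade-off for mutual information loss, and show that the optimal exponent for $\ell_p$ is $\Theta(\min\{1,\ln(1+p/c)/c\})$ for all $p,c\ge2$.
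\end{abstract}

\section{Introduction}

In the \emph{approximate near neighbor} problem, we preprocess $n$ points so that, given a query within distance $r$ of one of them, we can quickly report a point within distance $cr$. In high dimension, the known solutions use space $n^{\sigma}$ and query time $n^{\tau}$, and the main question about a distance is which pairs $(\sigma,\tau)$ are possible. Locality-sensitive hashing (LSH) gave the first answers~\cite{im98}. For Euclidean and Hamming space, a long line of work led to the data-dependent trade-off of Andoni, Laarhoven, Razenshteyn and Waingarten~\cite{ar15,alrw17}, which is optimal among hashing-based methods. Their algorithm reduces an arbitrary dataset to nearly random ones by using the geometry of spheres.

Many datasets consist of probability distributions, such as topic mixtures, histograms and conditional label distributions. The natural dissimilarities are then the $f$-divergences. In general they are neither symmetric nor translation invariant, and they obey no triangle inequality.

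Chen, Esfandiari, Fu and Mirrokni~\cite{cefm19} proposed a framework for hashing $f$-divergences. If $f$ is within constant factors of a function whose divergence has an LSH family, then that family can be reused. They applied this to the generalized Jensen--Shannon divergence and triangular discrimination, by comparison with the Hellinger distance. They also reduced mutual information loss to maximum inner product search. A comparison of this kind gives nothing when $c$ is below its distortion, and it does not apply to divergences that are not comparable to a Euclidean one. Two questions remain: \emph{which $f$-divergences can be searched in sublinear time, and what are the best exponents?}

\textbf{Our Contributions.}
We answer both questions through a general theorem on additive distances $D(x,y)=\sum_i\delta(x_i,y_i)$. The simplest instances for such a distance are random. One fixes a pair $(X,Y)$ of random symbols, fills the dataset with independent copies of $X$, and generates the query from one data point, coordinate by coordinate, using the law of $Y$ given $X$. We prove that \emph{these instances are the hardest ones}. They impose a family of linear constraints on $(\sigma,\tau)$, valid for all data-dependent filter trees (Theorem~\ref{thm:lower}). Our main result is an efficient data structure for worst-case data that attains every pair satisfying these constraints (Theorem~\ref{thm:upper}). The two bounds match up to arbitrarily small changes in $c$, $\sigma$ and $\tau$. The result covers every cost on a finite alphabet and a broad class of costs on the real line. To our knowledge, an exact worst-case trade-off of this kind was previously available only for distances that reduce to the Euclidean one.

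Next, we apply the theorem to $f$-divergences. It gives the optimal trade-off whenever $f$ is differentiable at $1$, and is tight up to a factor of two in $c$ otherwise (Theorem~\ref{thm:f}). It also leads to a complete classification (Theorem~\ref{thm:dichotomy}): each $f$-divergence is either tractable for every $c>1$ or intractable for every constant $c$. Under the Strong Exponential Time Hypothesis (SETH), the intractability holds for all algorithms. Finally, we treat mutual information loss, the KL divergence with bounded likelihood ratios, and the $\ell_p$ norms.

\subsection{Other Related Work}

Dubiner~\cite{dubiner10} gave single-letter bounds for bucketing on \emph{random} instances with a known product distribution. Ahle and Knudsen~\cite{ak20} designed optimal filters for set similarity, and extended the hypercontractive lower bound of~\cite{alrw17} to general random instances; see also~\cite{ptw10}. Our lower bound adapts that argument to data-dependent trees, with a restriction on description length in the spirit of~\cite{ar16}. The main novelty of this paper is the matching algorithm for arbitrary data.

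Minimax arguments and multiplicative weights were used to build data-dependent partitions in~\cite{annrw18,ab22}. For $\ell_p$ with $p>2$ and a small fixed exponent, approximation $O(p)$ was obtained in~\cite{annrw18} and $O(\log p)$ in~\cite{as25}; see~\cite{kp26} for the regime of very fast queries. One of our hard couplings has doubly exponential tails, an idea from the lower bounds for $\ell_\infty$~\cite{acp08,kp12}. Embeddings and sketches of information distances appear in~\cite{akmvv16}, and lower bounds for Bregman divergences in~\cite{av15}. Our conditional hardness result rests on a protocol of Rubinstein~\cite{rub18}.

\section{Preliminaries}

\subsection{Near Neighbor Search and Filter Trees}

A \emph{cost} on a set $\Sigma$ is a function $\delta:\Sigma\times\Sigma\to[0,\infty)$. Given weights $w_i>0$, equal to $1$ by default, it defines the \emph{additive distance} $D(x,y)=\sum_{i=1}^d w_i\delta(x_i,y_i)$. The first argument is always the data point.

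In the \emph{$(c,r)$-ANN problem} we preprocess $n$ data points. A data point $x$ and a query $y$ form a \emph{near pair} if $D(x,y)\le r$. For each query in a near pair, we must return a data point $z$ with $D(z,y)\le cr$ with probability at least $2/3$. Algorithms run on a real RAM with $\exp$ and $\ln$ that can evaluate $\delta$ and, when $\Sigma$ is an interval, solve $\delta(a,b)=t$ for $b$. Our unconditional lower bounds use the following model.

\begin{definition}[Filter tree]
A \emph{filter tree} is a rooted tree in which each node $v$ has a list of data points and a set $B_v$ of queries. The set at the root contains all queries, and the set at a child is contained in that of its parent. A query $y$ \emph{visits} the nodes with $y\in B_v$. It succeeds if one of them lists a point $z$ with $D(z,y)\le cr$.

The \emph{weight} of a node is one plus its number of children plus the length of its list. The \emph{space} is the total weight. The \emph{query time} is the maximum over $y$ of the expected weight visited by $y$. The tree may depend arbitrarily on the data and on random bits, except that each $B_v$ must have a description of $n^{o(1)}$ bits in an encoding fixed in advance.
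\end{definition}

Without a bound on descriptions, the tree could use unions of Voronoi cells for free~\cite{ar16}.

\subsection{$f$-Divergence and Mutual Information Loss}

Let $f:(0,\infty)\to\mathbb R$ be convex and not affine, with $f(1)=0$. For distributions $P,Q$ on $d$ points,
\[
D_f(P\parallel Q)=\sum_i\delta_f(P(i),Q(i)),\qquad \delta_f(a,b)=b\,f(a/b),
\]
where zero entries are handled by taking limits. Adding a multiple of $t-1$ to $f$ does not change $D_f$. We always normalize so that the one-sided derivatives satisfy $f'_-(1)=-f'_+(1)$. Then $f\ge0$, and $\delta_f$ is a cost on $(0,\infty)$.

Suppose that two feature values $x,y$ have masses $p(x),p(y)$ and conditional label distributions $P,Q$. The \emph{mutual information loss} of merging them (see~\cite{cefm19}) is
\begin{equation}\label{eq:mil}
\mil(x,y)=\min_M\big[p(x)\kl{P}{M}+p(y)\kl{Q}{M}\big]=(p(x)+p(y))\,D_{f_\lambda}(P\parallel Q).
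\end{equation}
Here $\lambda=p(x)/(p(x)+p(y))$, and $f_\lambda(t)=\lambda t\ln t-(\lambda t+1-\lambda)\ln(\lambda t+1-\lambda)$ generates the \emph{generalized Jensen--Shannon divergence}.

\subsection{Couplings and Hypercontractivity}

A \emph{coupling} $\pi$ is the law of a finitely supported pair $(X,Y)$ in $\Sigma\times\Sigma$. Let $X'$ be a copy of $X$ independent of $Y$, and put
\[
\near(\pi)=\E\,\delta(X,Y),\qquad \far(\pi)=\E\,\delta(X',Y).
\]
The coupling is \emph{$c$-separated} if $\far(\pi)>c\near(\pi)$. For $\alpha,\beta\in(0,1)$, it is \emph{$(\alpha,\beta)$-hypercontractive} if
\begin{equation}\label{eq:hyper}
\E\big[u(X)^\alpha v(Y)^\beta\big]\le(\E\,u(X))^\alpha(\E\,v(Y))^\beta\qquad\text{for all }u,v\ge0 .
\end{equation}
We use three standard facts~\cite{ag76,ka16}. Hypercontractivity is preserved when functions are applied to $X$ and to $Y$. It is preserved under products of independent copies. Finally, it implies that all real functions $g,g'$ satisfy
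\begin{equation}\label{eq:corr}
\Cov(g(X),g'(Y))^2\le\frac{(1-\alpha)(1-\beta)}{\alpha\beta}\,\Var g(X)\,\Var g'(Y).
\end{equation}

\begin{definition}[One-coordinate region]
For $c\ge1$, let $\cR(\delta,c)$ be the set of $(\sigma,\tau)\in[1,\infty)\times[0,\infty)$ such that
\[
(1-\beta)\sigma+\beta\tau\ge\alpha\quad\text{whenever some $c$-separated coupling is $(\alpha,\beta)$-hypercontractive.}
\]
\end{definition}

This definition does not involve $n$, $d$ or $r$.

\section{Optimal Trade-offs for Additive Distances}

On the real line, we work with the following class of costs. It contains $|a-b|^p$ for every $p\ge1$.

\begin{definition}[Regular cost]
A continuous cost on a closed interval is \emph{regular} if it vanishes exactly on the diagonal, the sets $\{b:\delta(a,b)\le t\}$ are compact, and:
\begin{itemize}
\item[(R1)] $\delta(a,e)\ge\delta(a,b)+\delta(b,e)$ whenever $b$ lies between $a$ and $e$;
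\item[(R2)] for each $\eta>0$ there is $C_\eta$ such that, for all $a,a',b,b'$,
\[
|\delta(a',b')-\delta(a,b)|\le\eta\,\delta(a,b)+C_\eta\big(\delta(a,a')+\delta(b,b')\big).
\]
\end{itemize}
\end{definition}

Taking $b=b'=a$, and separately $a'=a$, in (R2) gives a constant $C$ with
\begin{equation}\label{eq:quasi}
\delta(b,a)\le C\delta(a,b),\qquad \delta(a,e)\le C(\delta(a,b)+\delta(b,e))\qquad\text{for all }a,b,e.
\end{equation}

\begin{theorem}[Proof in Appendix~\ref{app:upper}]\label{thm:upper}
Let $\delta$ be a regular cost, or any cost on a finite set. Let $(\sigma,\tau)\in\cR(\delta,c)$, $c'>c$ and $\eps>0$. For all $n$, $d$, $r>0$ and all weights, the $(c',r)$-ANN problem has a data structure with
\[
\text{space and preprocessing time }\ n^{\sigma+\eps}d^{O(1)},\qquad\text{query time }\ n^{\tau+\eps}d^{O(1)}.
\]
The implied constants depend only on $\delta,c,c',\sigma,\tau,\eps$.
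\end{theorem}

\begin{theorem}[Proof in Appendix~\ref{app:lower}]\label{thm:lower}
Let $\delta$ be any cost, and let $(\sigma,\tau)\in[1,\infty)\times[0,\infty)$ lie outside $\cR(\delta,c)$. There are $\eps>0$ and random $(c,r)$-ANN instances, over a fixed finite alphabet and with $d=O(\log n)$, on which every filter tree with space $n^{\sigma+\eps}$ and query time $n^{\tau+\eps}$ succeeds with probability $o(1)$.
\end{theorem}

On these instances, the data structure of Theorem~\ref{thm:upper} is itself a filter tree. We call a region the \emph{optimal trade-off} of a search problem if the conclusions of both theorems hold for it.

The rest of this section describes the data structure. Fix $\delta$, $c<c'$ and $(\sigma,\tau)$ as in Theorem~\ref{thm:upper}. A rounding step reduces the problem to \emph{discrete instances} with a parameter $q=d^{O(1)}$, $q\ge2$. In such an instance $r=1$, the data points are distinct, and all points lie in $\Sigma_1\times\dots\times\Sigma_d$ for some $\Sigma_i\subseteq\Sigma$. Moreover $d\le q$, $|\Sigma_i|\le q$, and $w_i\delta\le q$ on $\Sigma_i\times\Sigma_i$. In particular, $\ln n\le q^2$.

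\subsection{Tests on One Coordinate}

We first show that the separation of a coupling is witnessed by a constant number of symbols at a single scale. This is what makes preprocessing efficient for real-valued data.

\begin{lemma}[Proof in Appendix~\ref{app:local}]\label{lem:local}
Let $\delta$ be regular and $c_1>c_0\ge1$. There are $K,\gamma>0$ with the following property. Let $\pi$ be a $c_1$-separated coupling on a finite set $\Sigma_0$. Then there are $o\in\Sigma_0$, $H>0$ and a map $\phi:\Sigma_0\to\Sigma_0$ with at most $K$ values, each value $a\ne o$ satisfying $H\le\delta(a,o)\le KH$, such that the law $\pi'$ of $(\phi(X),\phi(Y))$ obeys
\[
\far(\pi')-c_0\near(\pi')\ge\gamma\,\E\big[\delta(\phi(X),o)+\delta(\phi(Y),o)\big]+\gamma\far(\pi)/|\Sigma_0| .
\]
Such a map can be found in time $|\Sigma_0|^{O(1)}$.
\end{lemma}

If $\alpha>(1-\beta)\sigma+\beta\tau$, then every $c$-separated coupling violates \eqref{eq:hyper}. The violation might be arbitrarily small, or might require functions of enormous range. The next lemma rules out both difficulties.

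\begin{lemma}[Proof in Appendix~\ref{app:test}]\label{lem:test}
Fix $\alpha,\beta\in(0,1)$ with $\alpha>(1-\beta)\sigma+\beta\tau$. Let $|\Sigma_0|\le q$ and $\delta\le q$ on $\Sigma_0\times\Sigma_0$. Let $\pi$ be a coupling on $\Sigma_0$ with $\far(\pi)-c\near(\pi)\ge1/q$. Then, for some $R=q^{O(1)}$, there are $u,v:\Sigma_0\to[1/R,R]$ with
\[
\E\,u(X)\le1,\qquad\E\,v(Y)\le1,\qquad\E\big[u(X)^\alpha v(Y)^\beta\big]\ge1+1/R .
\]
They can be found in time $q^{O(|\Sigma_0|)}$. The constants do not change when $\delta$ is rescaled.
\end{lemma}

\subsection{From Tests to Filters}

Take any distribution on near pairs. If none of its coordinates is separated, then by additivity a random data point is, on average, a good answer. If some coordinate is separated, then Lemma~\ref{lem:test} supplies a test. Multiplicative weights turns this alternative into a guarantee for every near pair. We say that a data point $z$ \emph{serves} the query $y$ if $D(z,y)\le c'$.

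\begin{lemma}[Proof in Appendix~\ref{app:step}]\label{lem:step}
Fix $\alpha,\beta$ as in Lemma~\ref{lem:test}, and put $\rho=\alpha+\beta-1>0$. Let $\mu$ be a distribution on a set $S$ of data points of a discrete instance. In deterministic time $|S|q^{O(1)}$, we can construct $q^{O(1)}$ \emph{pivots} in $S$ and probability distributions $M$, $A_x$ ($x\in S$) and $B_y$ ($y$ a query) on $q^{O(1)}$ \emph{messages}, such that for some $R=q^{O(1)}$:
\begin{enumerate}
\item $\E_{x\sim\mu}A_x=M$, and all ratios $A_x(j)/M(j)$ and $B_y(j)/M(j)$ lie in $[1/R,R]$;
\item if $x\in S$ and $y$ form a near pair and no pivot serves $y$, then $\sum_jA_x(j)^\alpha B_y(j)^\beta M(j)^{-\rho}\ge e^{1/R}$.
\end{enumerate}
The map $y\mapsto B_y$ is stored in $q^{O(1)}$ bits and evaluated in time $q^{O(1)}$.
\end{lemma}

A single message carries very little information. Algorithm~\ref{alg:filter} draws many messages, updating $\mu$ by Bayes' rule after each one. Since Lemma~\ref{lem:step} holds for every $\mu$, we never need the data to look random.

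\begin{algorithm}[tbh]
\caption{Sampling a filter}\label{alg:filter}
\begin{algorithmic}[1]
\Require A set $S$ of data points, exponents $\alpha,\beta$, and integers $\theta,N$.
\Ensure Pivots, a subset $S'\subseteq S$, and a function $G$ on queries.
\State Let $\mu_0$ be uniform on $S$, and draw $t$ uniformly from $\{0,\dots,N\}$.
\For{$s=1,\dots,t$}
\State Apply Lemma~\ref{lem:step} to $\mu_{s-1}$, obtaining $M^s,A^s_x,B^s_y$.
\State Draw $j_s\sim M^s$, and set $\mu_s(x)\gets\mu_{s-1}(x)A^s_x(j_s)/M^s(j_s)$.
\EndFor
\State Output the pivots for $\mu_t$, the set $S'=\{x:\mu_t(x)\ge e^\theta/|S|\}$, and $G(y)=\prod_{s\le t}B^s_y(j_s)/M^s(j_s)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Proof in Appendix~\ref{app:filter}]\label{lem:filter}
Fix $0<\eps<1/2$ and $\beta\in[\eps,1-\eps]$, and put $\alpha=(1-\beta)\sigma+\beta\tau+\eps$. There is $C_1$ such that the following holds for every $h\ge C_1\ln q$, every integer $\theta\ge h$, and every set $S$ of more than $e^\theta$ data points of a discrete instance. In time $|S|q^{O(1)}$ we can sample a \emph{filter}. It consists of $q^{O(1)}$ pivots, a set $S'\subseteq S$ with $|S'|\le e^{-\theta}|S|$, and a function $G\ge0$ with $\E\,G(y)=1$ for every $y$, whose size and evaluation time are $q^{O(1)}$. For each near pair $(x,y)$ with $x\in S$, there are integers $m,\ell\in[0,2\theta/\eps]$ such that
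\begin{gather}
(1-\beta)m+\beta\ell\le\alpha\theta+h,\label{eq:budget}\\
\Pr\big[\,G(y)\ge e^{m-\ell},\ \text{and either $x\in S'$ or a pivot serves $y$}\,\big]\ge e^{-m-h}.\label{eq:success}
\end{gather}
\end{lemma}

Thus about $e^m$ filters suffice to shrink the dataset by a factor $e^\theta$, and the query passes about $e^\ell$ of them. Inequality \eqref{eq:budget} controls only one weighted average of $m$ and $\ell$. To control both, we build a tree of constant depth that offers many values of $\beta$ at each node. An approachability argument in the style of Blackwell~\cite{blackwell56} shows that every near pair has a path that respects both budgets.

\section{Trade-offs for $f$-Divergences and Mutual Information Loss}

\subsection{General $f$-Divergences}

\begin{definition}[Tame generator]
A normalized $f$ is \emph{tame} if
\begin{itemize}
\item[(T1)] $\lim_{t\to0}f(t)<\infty$ and $\lim_{t\to\infty}f(t)/t<\infty$;
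\item[(T2)] $f(t)>0$ for $t\ne1$, and $f(1+2t)=O(f(1-t))$ as $t\to0$ from either side.
\end{itemize}
\end{definition}

Condition (T1) says that $D_f$ is bounded. Condition (T2) holds, for instance, if $f(1+t)=\Theta(|t|^p)$ near $t=0$. Tame examples include the generalized Jensen--Shannon divergences, the divergences $1-\sum_iP(i)^sQ(i)^{1-s}$ for $0<s<1$, and $\sum_i|P(i)-Q(i)|^p/(P(i)+Q(i))^{p-1}$ for $p\ge1$. The KL, Jeffreys and $\chi^2$ divergences violate (T1). A bounded divergence violates (T2) if, for example, $f$ is quadratic on one side of $1$ and cubic on the other.

\begin{lemma}[Proof in Appendix~\ref{app:tame}]\label{lem:tame}
If $f$ is tame, then the continuous extension of $\delta_f$ is regular on $[0,1]$. If $f$ is not tame, then for every $L$ there are $a,a',b,b'>0$ with
\begin{equation}\label{eq:gadget}
\delta_f(a,b')>L\big(\delta_f(a,b)+\delta_f(a',b)+\delta_f(a',b')\big).
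\end{equation}
\end{lemma}

\begin{theorem}[Proof in Appendix~\ref{app:f}]\label{thm:f}
If $f$ is differentiable at $1$, then $\cR(\delta_f,c)$ is the optimal trade-off for searching probability distributions under $D_f$. For all other $f$, the upper bound still holds, and for $c\ge2$ the lower bound holds for approximation $c/2$.
\end{theorem}

\begin{theorem}[Proof in Appendix~\ref{app:f}]\label{thm:dichotomy}
Every $f$ falls in one of two cases.
\begin{enumerate}
\item If $f$ is tame, then for each $c>1$ there is $s\in(0,1]$ with $(1,1-s),(1/s,0)\in\cR(\delta_f,c)$. Hence every approximation factor above $1$ admits query time $n^{1-\Omega(1)}$ in space $n^{1+\eps}$, and query time $n^\eps$ in polynomial space, up to factors $d^{O(1)}$.
\item If $f$ is not tame, then $\cR(\delta_f,c)=[1,\infty)^2$ for every $c$. Under randomized SETH, there are no constants $c,\eps>0$ for which $(c,r)$-ANN under $D_f$ has polynomial preprocessing time and query time $n^{1-\eps}d^{O(1)}$.
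\end{enumerate}
\end{theorem}

\subsection{Bounded Ratios and Mutual Information Loss}

The framework of~\cite{cefm19} allows a bound on likelihood ratios. With such a bound we can drop (T1), and so cover the KL and $\chi^2$ divergences. For mutual information loss, the relevant quantity is the ratio between masses.

\begin{corollary}[Proof in Appendix~\ref{app:mil}]\label{cor:mil}
Fix $\kappa>1$, and let $I=[1/\kappa,\kappa]$.
\begin{enumerate}
\item Let $f$ satisfy (T2) and be differentiable at $1$. For distributions whose densities with respect to a given reference distribution lie in $I$, the optimal trade-off under $D_f$ is $\cR(\delta_f|_{I\times I},c)$.
\item For feature values whose masses lie in a given interval $[p_0,\kappa p_0]$, the optimal trade-off under mutual information loss is $\bigcap_{\lambda:\,\lambda/(1-\lambda)\in I}\cR(\delta_{f_\lambda},c)$.
\end{enumerate}
In both cases, every approximation factor above $1$ admits strongly sublinear query time in nearly linear space. With unrestricted masses, mutual information loss is SETH-hard in the sense of Theorem~\ref{thm:dichotomy}.
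\end{corollary}

\subsection{Evaluating the Formula}

As a check, suppose that $\delta(a,b)=\|\Phi(a)-\Phi(b)\|^2$ for a nonconstant map $\Phi$ into a Hilbert space. This includes the Jensen--Shannon divergence and triangular discrimination. Applying \eqref{eq:corr} to the coordinates of $\Phi$ shows that a $c$-separated, $(\alpha,\beta)$-hypercontractive coupling has $(1-\alpha)(1-\beta)>(1-1/c)^2\alpha\beta$. By the Bonami--Beckner inequality, symmetric two-point couplings attain all such pairs. Eliminating $\alpha$ and $\beta$ gives the region
\[
c\sqrt\tau+(c-1)\sqrt{\sigma-1}\ge\sqrt{2c-1}.
\]
This is the known trade-off of~\cite{alrw17} for squared Euclidean distance.

The formula also gives explicit answers outside Hilbert space. Let $\rho_p(c)$ be the least $\rho$ with $(1+\rho,\rho)\in\cR(|a-b|^p,c^p)$. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, it is the optimal exponent for approximation $c$ in $\ell_p$, with space $n^{1+\rho}$ and query time $n^\rho$.

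\begin{theorem}[Proof in Appendix~\ref{app:lp}]\label{thm:lp}
For all $p,c\ge2$, with absolute implied constants,
\[
\rho_p(c)=\Theta\Big(\min\Big\{1,\frac{\ln(1+p/c)}{c}\Big\}\Big).
\]
\end{theorem}

In particular, the exponent decays like $p/c^2$ once $c\ge p$. The lower bounds in Theorems~\ref{thm:dichotomy} and~\ref{thm:lp} use the following couplings.

\begin{lemma}[Proof in Appendix~\ref{app:path}]\label{lem:path}
For each $\alpha\in(1/2,1)$ there is $\eta\in(0,1/8]$, which can be taken independent of $\alpha$ when $\alpha\le2/3$, with the following property. Let $z_1,\dots,z_k>0$ satisfy $z_1\le\eta$ and $z_j^{1-\alpha}\le\eta z_{j-1}^\alpha$ for $j\ge2$. Put mass $z_j$ on each of $(j,j-1)$ and $(j-1,j)$, and the remaining mass on $(0,0)$. This coupling is $(\alpha,\alpha)$-hypercontractive, and $\Pr[X\ne0]\le4\eta$.
\end{lemma}

\section{Conclusion}

We showed that the time--space trade-off of an additive distance is determined by couplings on one coordinate, and that it can be attained efficiently on arbitrary data. This identifies the $f$-divergences that can be searched in sublinear time, together with their exponents. Three limitations remain. The exact exponents are proved optimal for filter trees and not for all data structures. A factor of two in $c$ is open when $f$ has a corner at $1$. The polynomial in $d$ has large degree, so a practical version of Algorithm~\ref{alg:filter} would need further ideas.

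\appendix

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

Put $F=\far(\pi)>0$. Since $F$ is an average of the numbers $\E\,\delta(X,b)$, some $o\in\Sigma_0$ has $\E\,\delta(X,o)\le F$. In this proof we write $|a|=\delta(a,o)$. By \eqref{eq:quasi} and $\near(\pi)\le F$, we have $\E|X|+\E|Y|=O(F)$. Also, $\delta(a,b)$, $\delta(a,o)$ and $\delta(o,b)$ are all $O(|a|+|b|)$.

Let $\eta>0$ be small. Implied constants will not depend on $\eta$. By (R2) and \eqref{eq:quasi}, there is $L>1$ such that
\begin{equation}\label{eq:scales}
|\delta(a,b)-\delta(a,o)-\delta(o,b)|\le\eta(|a|+|b|)\qquad\text{if $|a|>L|b|$ or $|b|>L|a|$.}
\end{equation}
Let $m=\lceil1/\eta\rceil$, and draw $s$ uniformly from $\{0,\dots,m-1\}$. Partition $\Sigma_0\setminus\{o\}$ into the windows
\[
W_j=\{a:H_j\le|a|<L^mH_j\},\qquad H_j=L^{s+jm},\quad j\in\mathbb Z .
\]
Two symbols whose values of $|\cdot|$ are within a factor $L$ fall in different windows with probability at most $\eta$.

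Let $\eta'\in(0,1)$ be sufficiently small in terms of $\eta$. Sweep each $W_j$ from left to right. Make the first symbol a representative, and make $a$ a new representative whenever its cost to the latest one exceeds $\eta'H_j$. Each $a\in W_j$ then has a representative $\hat a\in W_j$ with $\delta(a,\hat a)\le\eta'|a|$. Costs within $W_j$ are $O(L^mH_j)$, so by (R1) there are $O(L^m/\eta')$ representatives. Let $\phi_j(a)=\hat a$ on $W_j$ and $\phi_j(a)=o$ elsewhere. Let $\pi_j$ be the image of $\pi$ under $\phi_j$, and put $\hat o=o$.

The sum $\sum_j\delta(\phi_j(a),\phi_j(b))$ equals $\delta(\hat a,\hat b)$ if $a$ and $b$ share a window, and $\delta(\hat a,o)+\delta(o,\hat b)$ otherwise. By (R2) and the choice of $\eta'$, removing the hats changes it by at most $\eta(|a|+|b|)$. Together with \eqref{eq:scales}, this gives
\[
\E_s\Big|\sum_j\delta(\phi_j(a),\phi_j(b))-\delta(a,b)\Big|=O(\eta)(|a|+|b|).
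\]
Integrate against the laws of $(X',Y)$ and $(X,Y)$. For small $\eta$ and some $s$, we obtain
\[
\sum_j\big(\far(\pi_j)-c_0\near(\pi_j)\big)\ge(1-c_0/c_1)F-O(\eta)F\ge\tfrac12(1-c_0/c_1)F .
\]
Since $|\hat a|=O(|a|)$, we also have $\sum_j\E[|\phi_j(X)|+|\phi_j(Y)|]=O(F)$. At most $|\Sigma_0|$ windows are nonempty. So for a small constant $\gamma$, one of them satisfies the claimed inequality. We find it by trying all $o$, $s$ and nonempty windows. \qed

\section{Proof of Lemma~\ref{lem:test}}\label{app:test}

Choose a constant $s>1$ so close to $1$ that $\alpha_0=\alpha/s$ and $\beta_0=\beta/s$ still satisfy $\alpha_0>(1-\beta_0)\sigma+\beta_0\tau$. Then no $c$-separated coupling is $(\alpha_0,\beta_0)$-hypercontractive.

Independently replace each of $X$ and $Y$, with probability $\eta=1/(8cq^2)$, by a uniform element of $\Sigma_0$. Call the result $(\tilde X,\tilde Y)$. This changes $\near$ and $\far$ by at most $2\eta q$ each, so the new coupling is $c$-separated. It gives mass at least $\zeta=\eta^2/q^2$ to every pair. Hence there are $u,v\ge0$ with $\E\,u(\tilde X)=\E\,v(\tilde Y)=1$ and $\E\,W>1$, where $W=u(\tilde X)^{\alpha_0}v(\tilde Y)^{\beta_0}$.

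We claim that there are nonnegative $u,v$ of mean one with
\begin{equation}\label{eq:margin}
\E\big[u(\tilde X)^\alpha v(\tilde Y)^\beta\big]\ge1+\Omega(\zeta).
\end{equation}
Write $U=u(\tilde X)-1$, $V=v(\tilde Y)-1$ and $t=\max\{\|U\|_\infty,\|V\|_\infty\}>0$. Let $t_0\le1/2$ be a small constant.

\emph{Suppose $t<t_0$.} Put $E=\E\,U^2+\E\,V^2$. Taylor's theorem gives
\[
\E\big[(1+U)^\alpha(1+V)^\beta\big]=1+Q_{\alpha,\beta}+O(tE),\qquad
Q_{\alpha,\beta}=\tfrac12\E(\alpha U+\beta V)^2-\tfrac12\E(\alpha U^2+\beta V^2),
\]
and likewise for $\alpha_0,\beta_0$. Thus $Q_{\alpha_0,\beta_0}\ge-O(t_0E)$. This inequality is homogeneous, so it survives multiplying $U$ and $V$ by $t_0/t$. After doing so, $E\ge\zeta t_0^2$. Now
\[
Q_{\alpha,\beta}=s^2Q_{\alpha_0,\beta_0}+\tfrac12(s^2-s)\,\E(\alpha_0U^2+\beta_0V^2).
\]
For small $t_0$, the last term dominates all the errors $O(t_0E)$. So the rescaled functions satisfy \eqref{eq:margin}.

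\emph{Suppose $t\ge t_0$}, say $\|U\|_\infty\ge t_0$. Since $u$ has mean one, $\max u\ge(1+t_0)\min u$. So one value of $W$ is at least $(1+t_0)^{\alpha_0}$ times another, and some value differs from $1$ by a constant. The convex function $w^s-1-s(w-1)$ is nonnegative and vanishes only at $1$. Therefore $\E\,W^s\ge1+s(\E\,W-1)+\Omega(\zeta)$, which gives \eqref{eq:margin}.

To return to $\pi$, let $T$ be the operator that averages a function over the noise, and put $\bar u=(Tu^\alpha)^{1/\alpha}$ and $\bar v=(Tv^\beta)^{1/\beta}$. Jensen's inequality gives $\E\,\bar u(X)\le1$ and $\E\,\bar v(Y)\le1$. The two noises are independent, so $\E[\bar u(X)^\alpha\bar v(Y)^\beta]$ equals the left side of \eqref{eq:margin}. Since $1\le\max u\le1/\zeta$, we have $(\eta/q)^{1/\alpha}\le\bar u\le1/\zeta$, and similarly for $\bar v$.

This proves existence for some $R=q^{O(1)}$, which we may take to be at least $4$. Rounding all values down to multiples of $R^{-4}$ preserves the conclusion with $2R$ in place of $R$. So exhaustive search takes time $q^{O(|\Sigma_0|)}$. \qed

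\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

Put $c_1=(c+c')/2$, $\xi=(c'-c_1)/2$, and
\[
\Gamma(a,b)=a^\alpha b^\beta-\alpha a-\beta b+\rho .
\]
Let $\Omega=S\times\prod_i\Sigma_i$ be the set of all pairs, near or not. Then $\ln|\Omega|\le2q^2$.

\paragraph{Responding to a distribution.}
Let $\Pi$ be a distribution on $\Omega$. Let $\nu$ be its marginal on $S$, and let $\pi_i$ be the law of $(x_i,y_i)$. We construct a payoff $g:\Omega\to\mathbb R$ with positive mean under $\Pi$.

Suppose first that $\sum_iw_i(\far(\pi_i)-c_1\near(\pi_i))\le\xi$. We make a \emph{pivot move}, with payoff
\[
g(x,y)=c_1D(x,y)+2\xi-\E_{z\sim\nu}D(z,y).
\]
Its mean is at least $\xi$. By Carath\'eodory's theorem, some distribution on at most $dq+1$ points of $S$ has the same coordinate marginals as $\nu$. Eliminating points one at a time finds it in time $|S|q^{O(1)}$. We declare these points pivots. If none of them serves $y$, then $\E_{z\sim\nu}D(z,y)>c'=c_1+2\xi$. In that case $g(x,y)<0$ whenever $(x,y)$ is a near pair.

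Otherwise, some $i$ has $w_i(\far(\pi_i)-c_1\near(\pi_i))>\xi/d$, and we make a \emph{test move}. If $\Sigma$ is finite, the alphabet already has constant size. If $\delta$ is regular, we apply Lemma~\ref{lem:local} with $c_0=c$. It yields an image $\pi'$ of $\pi_i$ on a constant number of symbols with $w_i(\far(\pi')-c\near(\pi'))\ge\gamma\xi/q^2$. In either case we apply Lemma~\ref{lem:test} to $w_i\delta$, with $q$ replaced by a power of $q$, and compose with $\phi$ if necessary. In time $q^{O(1)}$ we get $u,v:\Sigma_i\to[1/R_0,R_0]$ that satisfy its conclusion for $\pi_i$, with $R_0=q^{O(1)}$.

We need $u$ to have mean one under $\mu$, which is unrelated to $\Pi$. The key point is that rescaling \emph{both} functions by the same factor keeps the payoff positive. Let $t=1/\E_{x\sim\mu}u(x_i)\in[1/R_0,R_0]$. By Bernoulli's inequality,
\[
\E_\Pi\,\Gamma(tu(x_i),tv(y_i))\ge t^{1+\rho}(1+1/R_0)-(1+\rho)t+\rho\ge t^{1+\rho}/R_0\ge R_0^{-3}.
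\]
Replace $(u,v)$ by $(tu,tv)$. Round the values of $v$ to $O(\log q)$ bits, finely enough to lose at most half of this bound. The payoff is $g(x,y)=\Gamma(u(x_i),v(y_i))$.

There is thus $R_1=q^{O(1)}$ such that both moves have $|g|\le R_1$ and $\E_\Pi\,g\ge1/R_1$, and all values of $u,v$ lie in $[1/R_1,R_1]$.

\paragraph{Multiplicative weights.}
We follow~\cite{fs99}. Let $\eta=1/(2R_1^3)$ and $J=\lceil16R_1^4q^2\rceil$. For $j=1,\dots,J$, let $g_j$ be the response to $\Pi_j\propto\exp(-\eta\sum_{l<j}g_l)$. Then
\[
\E_{\Pi_j}e^{-\eta g_j}\le1-\eta/R_1+\eta^2R_1^2\le e^{-\eta/(2R_1)}.
\]
Multiplying these inequalities shows that every pair satisfies
\[
\sum_{j\le J}g_j(x,y)\ge\frac{J}{2R_1}-\frac{\ln|\Omega|}{\eta}\ge\frac{J}{4R_1}.
\]
Each payoff is a sum of functions of the individual pairs $(x_i,y_i)$. So under $\Pi_j$, the coordinates of $y$ are independent given $x$. This lets us compute $\nu$ and all $\pi_i$ in time $|S|q^{O(1)}$.

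For a test move in round $j$, write $u_j(x)=u(x_i)$ and $v_j(y)=v(y_i)$. For a pivot move put $u_j=v_j=1$, and note that $\Gamma(1,1)=0$. If $(x,y)$ is near and no pivot serves $y$, then the pivot payoffs are negative, and so
\begin{equation}\label{eq:gamma}
\frac1J\sum_{j\le J}\Gamma(u_j(x),v_j(y))\ge\frac1{4R_1}.
\end{equation}

\paragraph{Messages.}
Let $\zeta=1/\lceil CR_1^3\rceil$ for a large constant $C$. The messages are $0,\dots,J$. For $j\ge1$, put
\[
M(j)=\zeta/J,\qquad A_x(j)=\zeta u_j(x)/J,\qquad B_y(j)=\zeta v_j(y)/J,
\]
and give the remaining masses to $0$. Property~1 holds because $\E_\mu u_j=1$. Let $\bar u$ and $\bar v$ be the averages of $u_j(x)$ and $v_j(y)$ over $j$. The sum in property~2 equals
\[
(1-\zeta\bar u)^\alpha(1-\zeta\bar v)^\beta(1-\zeta)^{-\rho}+\frac\zeta J\sum_{j\ge1}u_j(x)^\alpha v_j(y)^\beta
=1+\frac\zeta J\sum_{j\ge1}\Gamma(u_j(x),v_j(y))+O(\zeta^2R_1^2).
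\]
By \eqref{eq:gamma}, this is at least $1+\zeta/(8R_1)$. \qed

\section{Proof of Lemma~\ref{lem:filter}}\label{app:filter}

If $\alpha\ge1$, take $G\equiv1$, no pivots, and a uniformly random subset $S'$ of size $\lfloor e^{-\theta}|S|\rfloor$. Then $m=\ell=\theta$ works.

Assume $\alpha<1$, and let $R$ be as in Lemma~\ref{lem:step}. Since $\theta<\ln n\le q^2$, we can choose $N=q^{O(1)}$ with
\[
N>R(\theta+\ln R+h_0),\qquad\text{where }h_0=\lceil\ln(4N+4)\rceil .
\]
Run Algorithm~\ref{alg:filter}. Each $\mu_s$ is a probability distribution by property~1, so $|S'|\le e^{-\theta}|S|$. Each factor of $G(y)$ has conditional mean one, so $\E\,G(y)=1$.

Fix a near pair $(x,y)$. For the analysis, continue the message sequence for all $N$ steps. Define a tilted law on sequences, under which message $s$ is drawn from
\[
\widehat M^s(j)=A^s_x(j)^\alpha B^s_y(j)^\beta M^s(j)^{-\rho}/Z_s,
\]
where $Z_s$ is the normalizing sum. Put
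\[
m_t=\sum_{s\le t}\ln\frac{\widehat M^s(j_s)}{M^s(j_s)},\qquad
\ell_t=\sum_{s\le t}\ln\frac{\widehat M^s(j_s)}{B_y^s(j_s)},\qquad
a_t=\sum_{s\le t}\ln\frac{A_x^s(j_s)}{M^s(j_s)} .
\]
If the algorithm stops at time $t$, then $G(y)=e^{m_t-\ell_t}$, and $x\in S'$ exactly when $a_t\ge\theta$. The definition of $\widehat M^s$ gives $m_t=\alpha a_t+\beta(m_t-\ell_t)-\sum_{s\le t}\ln Z_s$.

Let $T$ be the first $t\ge0$ at which $a_t\ge\theta$ or a pivot for $\mu_t$ serves $y$. For $t\le\min\{T,N\}$, we have $a_t\le\theta+\ln R$, and $Z_s\ge e^{1/R}$ for all $s\le t$. Hence, along every sequence,
\begin{equation}\label{eq:pathwise}
(1-\beta)m_t+\beta\ell_t\le\alpha\theta+\ln R-t/R\qquad(t\le\min\{T,N\}).
\end{equation}

Under the tilted law, $e^{-m_t}$ and $e^{-\ell_t}$ have mean one. By Markov's inequality and a union bound, with tilted probability at least $1/2$ we have $m_t,\ell_t\ge-h_0$ for all $t\le N$. On this event, \eqref{eq:pathwise} forces $T<N$. It also confines $(T,\lfloor m_T\rfloor,\lceil\ell_T\rceil)$ to $q^{O(1)}$ values. So there are integers $t<N$ and $m',\ell'\ge-h_0$, with $(1-\beta)m'+\beta\ell'\le\alpha\theta+\ln R+1$, such that the event
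\[
\{T=t,\ \lfloor m_t\rfloor=m',\ \lceil\ell_t\rceil=\ell'\}
\]
has tilted probability at least $q^{-O(1)}$.

This event depends only on the first $t$ messages. On it, the ratio of tilted to true probability is at most $e^{m'+1}$. Its true probability is therefore at least $e^{-m'}q^{-O(1)}$. Independently, the algorithm chooses this $t$ with probability $1/(N+1)$. When both happen, $G(y)\ge e^{m'-\ell'}$, and either $x\in S'$ or a pivot serves $y$.

Put $m=m'+h_0$ and $\ell=\ell'+h_0$. These are nonnegative, and they satisfy \eqref{eq:budget} and \eqref{eq:success} when $C_1$ is large. Finally, \eqref{eq:budget} and $h\le\theta$ give $m,\ell\le2\theta/\eps$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\paragraph{The tree for a discrete instance.}
It suffices to obtain exponents $\sigma+O(\eps)$ and $\tau+O(\eps)$ for small $\eps$. Let $K$ be a constant that is large in terms of $\eps,\sigma,\tau$. Let $\mathcal B$ consist of $K+1$ equally spaced points from $\eps$ to $1-\eps$. Choose $h=O(\ln q)$, with $h\ge K$, that is valid in Lemma~\ref{lem:filter} for every $\beta\in\mathcal B$. Put
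\[
\theta=\lceil(\ln n)/K\rceil,\qquad\Lambda=\eps(2\sigma+2\tau+5)\ln n .
\]
If $h>\theta/K$, then $n\le q^{O(1)}$ and a linear scan suffices. So assume $h\le\theta/K$, which also gives $\theta\le2(\ln n)/K$.

Each node is associated with a set $S$ of data points, starting with the whole dataset at the root. If $|S|\le e^\theta$, the node is a leaf and lists $S$. Otherwise, consider every \emph{type} $(\beta,m,\ell)$ with $\beta\in\mathcal B$ and integers $m,\ell\in[0,2\theta/\eps]$. A type is \emph{allowed} for a child at depth $k$ if the types on the path from the root to that child satisfy
\begin{equation}\label{eq:allowed}
m_1+\dots+m_k\le\sigma k\theta+\Lambda,\qquad \ell_1+\dots+\ell_k\le\tau k\theta+\Lambda .
\end{equation}
For each allowed type, draw $\lceil e^{m+2h}\rceil$ independent filters for $S$ and $\beta$. Each filter creates a child with set $S'$. The child lists the pivots of the filter and stores the test $G(y)\ge e^{m-\ell}$. A query examines the list of each node that it visits, and enters every child whose test it passes.

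\paragraph{Space and time.}
A node at depth $k$ has at most $ne^{-k\theta}$ points. Its parent has more than $e^\theta$ points, so $k\theta\le\ln n$ and $k\le K$. There are $q^{O(1)}$ sequences of types. By \eqref{eq:allowed}, the number of nodes at depth $k$ is at most $e^{\sigma k\theta+\Lambda}q^{O(1)}$. Each is built in time $ne^{-(k-1)\theta}q^{O(1)}$. As $\sigma\ge1$, the space and preprocessing time are at most $n^\sigma e^{\Lambda+\theta}q^{O(1)}$.

By Markov's inequality, any fixed query passes a test with probability at most $e^{\ell-m}$. So it visits at most $e^{\tau k\theta+\Lambda}q^{O(1)}$ nodes at depth $k$ in expectation. Each visit costs $e^{2\theta/\eps}q^{O(1)}\le n^\eps q^{O(1)}$. The expected query time is thus $n^{\tau+O(\eps)}q^{O(1)}$. We may stop a query at $100$ times this bound.

\paragraph{Correctness.}
Fix a near pair $(x,y)$. We construct a path of visited nodes whose sets contain $x$, until we reach a leaf or a pivot that serves $y$. For a type, let $z=(m-(\sigma+\eps)\theta,\ \ell-(\tau+\eps)\theta)$, and define $F_\beta(z)=(1-\beta)z_1+\beta z_2$. Then \eqref{eq:budget} reads $F_\beta(z)\le h$. Also $\|z\|_\infty\le C\theta$, where $C=2/\eps+\sigma+\tau+1$ does not depend on $K$.

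Let $Z$ be the sum of the vectors $z$ along the path so far. Let $W=(F_\eps(Z),F_{1-\eps}(Z))$, and let $W^+$ be its coordinatewise positive part. At a node that is not a leaf, choose the $\beta\in\mathcal B$ closest to
\[
\beta^*=\frac{\eps W_1^++(1-\eps)W_2^+}{W_1^++W_2^+},
\]
with $\beta^*=1/2$ if $W^+=0$. Take the $m,\ell$ that Lemma~\ref{lem:filter} provides for this $\beta$ and the current set. The resulting increment $\Delta$ of $W$ satisfies
\[
\langle W^+,\Delta\rangle=\|W^+\|_1F_{\beta^*}(z)\le2KC\theta\,(h+2C\theta/K)\le6C^2\theta^2 .
\]
Therefore
\[
\|(W+\Delta)^+\|_2^2\le\|W^++\Delta\|_2^2\le\|W^+\|_2^2+14C^2\theta^2 .
\]
By induction, after this step both coordinates of $W$ are at most $4C\theta\sqrt K$. For large $K$ this is at most $\eps\ln n$.

Since all $\ell_i\ge0$, we have $Z_2\ge-(\tau+\eps)\ln n$. Together with $(1-\eps)Z_1+\eps Z_2\le\eps\ln n$, this gives $Z_1\le2\eps(\tau+2)\ln n$. Symmetrically, $Z_2\le2\eps(\sigma+2)\ln n$. These bounds imply \eqref{eq:allowed}, so the chosen type is allowed.

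By \eqref{eq:success}, except with probability $\exp(-e^h)$, the query enters a child of this type that retains $x$ or lists a pivot serving $y$. We continue from the first such child, whose subtree uses fresh randomness. The total failure probability is at most $K\exp(-e^h)\le1/100$.

\paragraph{Reduction to discrete instances.}
Scale the weights so that $r=1$. If $\Sigma$ is finite, cap each weight at $(c'+1)/\delta_{\min}$, where $\delta_{\min}$ is the least positive value of $\delta$. This changes neither the near pairs nor the valid answers, and gives a discrete instance with $q=O(d)$.

Now let $\delta$ be regular. Each $\delta_i=w_i\delta$ satisfies (R1) and (R2) with the same constants. Let $\eta>0$ be a small constant, and let $\eta'=\Theta(1/d)$ be small enough in terms of $\eta$. In coordinate $i$, take the union of the intervals $\{b:\delta_i(x_i,b)\le1\}$ over all data points $x$. Cut each connected component, from left to right, into cells whose endpoints $t<t'$ satisfy $\delta_i(t,t')=\eta'$. The last cell may be shorter. By (R1) and \eqref{eq:quasi}, each of the $n$ intervals meets at most $k_0=O(d)$ cells.

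Group the cells of each component into blocks of $100dk_0$ consecutive cells, with a uniformly random offset. With probability at least $99/100$, a near pair lies in the same block in every coordinate. Group the data points by their tuples of blocks. A query locates its group by binary searches, and stops if there is none.

Within a group, round each value to the left endpoint of its cell, and remove duplicates. Each alphabet now has size $O(d^2)$. By \eqref{eq:quasi} and repeated halving, costs within a block are $d^{O(1)}$. By (R2) and the choice of $\eta'$, rounding changes $D(x,y)$ by at most $\eta D(x,y)+\eta$. For small $\eta$, it is therefore enough to solve each group with radius $1+2\eta$ and approximation $(c+c')/2$. After rescaling, each group is a discrete instance with $q=d^{O(1)}$. The bounds add up over the groups because $\sigma\ge1$.

Finally, suppose that the queries range over a fixed finite alphabet and $d=O(\log n)$. The set of queries that visit a node is specified by one interval and one rounding map per coordinate, and at most $K$ tests. This takes $d^{O(1)}=n^{o(1)}$ bits. So in this case the structure is a filter tree. \qed

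\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

There is a $c$-separated, $(\alpha,\beta)$-hypercontractive coupling $\pi$ with $(1-\beta)\sigma+\beta\tau=\alpha-3\eps$ for some $\eps>0$. Choose $r_0$ with $\near(\pi)<r_0<\far(\pi)/c$. Let $d=\lceil C\ln n\rceil$ for a large constant $C$, and let $r=r_0d$.

In this proof $(X,Y)\sim\pi^{\otimes d}$. The data points are $n$ independent copies of $X$. Choose one of them, $x^*$, uniformly, and draw the query from the law of $Y$ given $X=x^*$. By Hoeffding's inequality, with probability $1-o(1)$ the point $x^*$ is within distance $r$ of the query and all other data points are beyond $cr$. So it suffices to bound the probability that a visited node lists $x^*$.

For a set $B$ of queries, write $\nu(B)=\Pr[Y\in B]$. Call $x$ \emph{heavy} for $B$ if
\[
\Pr[Y\in B\mid X=x]>n^{1-\alpha}\nu(B)^\beta,
\]
and \emph{light} otherwise. Let $A$ be the set of heavy points. Hypercontractivity of $\pi^{\otimes d}$ gives $\Pr[X\in A,Y\in B]\le\Pr[X\in A]^\alpha\nu(B)^\beta$, and hence $\Pr[X\in A]\le1/n$. So the probability that at least $k$ data points are heavy for $B$ is at most $1/k!$. There are only $2^{n^{o(1)}}$ describable sets. With probability $1-o(1)$, each of them has at most $n^\eps$ heavy data points.

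Fix such a dataset and a tree for it. Let $L_v$ be the set of data points that are light for $B_v$ and are either listed at $v$ or heavy for the set of a child of $v$. Then $|L_v|$ is at most $n^\eps$ times the weight of $v$.

Every point is light at the root. Suppose that a visited node lists $x^*$, and follow the path to that node. Either $x^*$ stays light throughout, or it turns heavy along some edge. In both cases $x^*\in L_v$ for some visited $v$. By H\"older's inequality, this has probability at most
\[
\frac1n\sum_v|L_v|\,n^{1-\alpha}\nu(B_v)^\beta\le n^{-\alpha}\Big(\sum_v|L_v|\Big)^{1-\beta}\Big(\sum_v|L_v|\nu(B_v)\Big)^\beta .
\]
The first sum on the right is at most $n^{\sigma+2\eps}$. The second is at most $n^\eps$ times the mean weight visited by a query drawn from $\nu$, so its expectation over the tree is at most $n^{\tau+2\eps}$. By Jensen's inequality, the success probability is at most $n^{-\alpha+(1-\beta)\sigma+\beta\tau+2\eps}+o(1)=n^{-\eps}+o(1)$. \qed

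\section{Proof of Lemma~\ref{lem:tame}}\label{app:tame}

Write $\delta=\delta_f$. It is homogeneous of degree one and convex in each argument.

\paragraph{Tame generators.}
By (T1), $\delta$ extends continuously to $[0,\infty)^2$. By (T2) and convexity, it vanishes only on the diagonal. We have $\delta(a,e)-\delta(b,e)=\int_b^af'(t/e)\,dt$. When $b$ lies between $a$ and $e$, monotonicity of $f'$ shows that this is at least $\int_b^af'(t/b)\,dt=\delta(a,b)$. This proves (R1).

Put $\psi(t)=f(1+t)$. Applying (T2) with both signs gives $f(1-t)=\Theta(\psi(t))$ and $\psi(2t)=O(\psi(t))$ for small $t>0$. The second bound extends to $[0,1]$ by positivity. It follows that
\[
\delta(a,b)=\Theta\Big((a+b)\,\psi\Big(\frac{|a-b|}{a+b}\Big)\Big),
\]
near the diagonal by these estimates, and elsewhere by homogeneity and compactness. Consequently,
\begin{equation}\label{eq:psi}
\delta(a,b)=\Omega(\psi(|a-b|))\ \text{ if }a+b\le1,\qquad \delta(a,b)=O(\psi(|a-b|))\ \text{ if }\tfrac13\le a+b\le1 .
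\end{equation}

We show that $|\delta(a',b)-\delta(a,b)|\le\eta\delta(a,b)+C_\eta\delta(a,a')$. The same proof applies to the second argument, and the two bounds together give (R2). By homogeneity, assume $a+a'+b=1$. Let $\zeta\in(0,1)$ be small in terms of $\eta$.

Suppose that $|a-a'|\ge\zeta|a-b|$. If $a+b<1/3$ or $a'+b<1/3$, then $|a-a'|>1/3$. So $\delta(a,a')=\Omega(1)$, which suffices. Otherwise, note that $|a-b|$ and $|a'-b|$ are at most $(1+1/\zeta)|a-a'|$. By \eqref{eq:psi} and the doubling of $\psi$, both $\delta(a,b)$ and $\delta(a',b)$ are $O_\zeta(\delta(a,a'))$.

Suppose that $|a-a'|<\zeta|a-b|$. If $|a-b|\ge1/20$, then $\delta(a,b)=\Omega(1)$, and uniform continuity gives the bound. Otherwise, $b$ and all $t$ with $|t-a|\le|a-b|$ lie in $[1/4,1/2]$. On this interval of $t$, the convex function $\delta(t,b)$ lies between $0$ and $O(\delta(a,b))$, by \eqref{eq:psi}. Convexity then gives $|\delta(a',b)-\delta(a,b)|=O(\zeta)\delta(a,b)$.

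\paragraph{Other generators.}
Suppose that \eqref{eq:gadget} has no solution for some $L\ge1$. We show that $f$ is tame. Taking $(b,a')=(a,b')$, and separately $a'=b$, gives \eqref{eq:quasi} with $C=L$.

If $f(t)=0$ for some $t\ne1$, then \eqref{eq:quasi} and homogeneity give $f(t^j)=0$ for all integers $j$. Then $f\equiv0$, which we excluded.

For $t<s=1/(2L)$, monotonicity of $f$ on $(0,1]$ gives
\[
f(t)=\delta(t,1)\le L\big(sf(t/s)+f(s)\big)\le f(t)/2+Lf(s).
\]
So $f$ is bounded near $0$. Also $f(t)/t=\delta(1,1/t)\le Lf(1/t)$, and (T1) follows.

For small $|t|$, put $z=1/(1-t)$. Then $1+2t$ lies between $1$ and $z^3$. Hence
\[
f(1+2t)\le\delta(z^3,1)=O\Big(\sum_{j=0}^2\delta(z^j,z^{j+1})\Big)=O(f(1-t)),
\]
which proves (T2). \qed

\section{Proof of Lemma~\ref{lem:path}}\label{app:path}

The hypothesis implies $z_j\le\eta z_{j-1}$. So the coupling is well defined, and $\Pr[X\ne0]\le2\sum_jz_j\le4\eta$. Put $s=1/\alpha\in(1,2)$, and take norms with respect to the common marginal of $X$ and $Y$.

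Let $g,g'$ be real functions that vanish at $0$. H\"older's inequality gives $|\E\,g|\le(4\eta)^{1-\alpha}\|g\|_s$, and likewise for $g'$. Since $z_j\le\eta(z_jz_{j-1})^\alpha$ for $j\ge2$,
\[
|\E\,g(X)g'(Y)|\le\eta\sum_{j\ge2}(z_jz_{j-1})^\alpha\big(|g(j)g'(j-1)|+|g(j-1)g'(j)|\big)\le2\eta\|g\|_s\|g'\|_s .
\]
The last step is Cauchy--Schwarz, because the vector $(z_j^\alpha g(j))_j$ has $\ell_2$ norm at most its $\ell_s$ norm, which is at most $\|g\|_s$. Choose $\eta$ so that $(4\eta)^{1-\alpha}\le1/2$ and $4(2\eta+(4\eta)^{2-2\alpha})\le s-1$. Then
\[
|\Cov(g(X),g'(Y))|\le(s-1)\|g-\E\,g\|_s\|g'-\E\,g'\|_s .
\]
Both sides are unchanged by adding constants, so this holds for all $g,g'$.

Ricard and Xu~\cite{rx16} proved that $(\E\,g)^2+(s-1)\|g-\E\,g\|_s^2\le\|g\|_s^2$ for $1<s\le2$. By Cauchy--Schwarz we conclude that $\E\,g(X)g'(Y)\le\|g\|_s\|g'\|_s$. Taking $g=u^\alpha$ and $g'=v^\alpha$ gives \eqref{eq:hyper}. \qed

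\section{Proofs of Theorems~\ref{thm:f} and~\ref{thm:dichotomy}}\label{app:f}

\paragraph{The region of a regular cost.}
Let $\delta$ be regular and $c>1$. Let $\pi$ be $c$-separated and $(\alpha,\beta)$-hypercontractive. Apply Lemma~\ref{lem:local} with $c_1=c$ and $c_0=1$. The image $\pi'$ is also $(\alpha,\beta)$-hypercontractive. Let $p=\Pr[\phi(X)\ne o]+\Pr[\phi(Y)\ne o]$, which is positive because $\far(\pi')>0$.

The function $k(a,b)=\delta(a,b)-\delta(a,o)-\delta(o,b)$ vanishes if either argument is $o$, and it is $O(KH)$ in absolute value on the image of $\phi$. Applying \eqref{eq:corr} to indicators gives
\[
\gamma Hp\le\far(\pi')-\near(\pi')=\sum_{a,b\ne o}k(a,b)\big(\pi'_X(a)\pi'_Y(b)-\pi'(a,b)\big)\le O(K^3Hp)\sqrt{\frac{(1-\alpha)(1-\beta)}{\alpha\beta}} .
\]
So $\frac{1-\alpha}{\beta}\cdot\frac{1-\beta}{\alpha}\ge s$ for a constant $s\in(0,1]$ that depends only on $\delta$ and $c$. The two factors are both below $1$ if $\alpha+\beta>1$, and both at least $1$ otherwise. In either case each is at least $s$. These two inequalities say precisely that $(1,1-s)$ and $(1/s,0)$ lie in $\cR(\delta,c)$.

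\paragraph{Upper bounds.}
For tame $f$, the region is the same on $[0,1]$ as on $(0,\infty)$. Indeed, we can rescale a coupling and replace the symbol $0$ by a tiny positive one, and separation is a strict inequality. So Lemma~\ref{lem:tame} and Theorem~\ref{thm:upper} give the upper bound in Theorem~\ref{thm:f}. With the previous paragraph, they give part~1 of Theorem~\ref{thm:dichotomy}.

Let $f$ not be tame. Fix $\alpha\in(1/2,1)$, take $\eta$ from Lemma~\ref{lem:path}, and solve \eqref{eq:gadget} with $L=c/\eta^2$. Give mass $\eta$ to each of $(a,b)$ and $(a',b')$, and the rest to $(a',b)$. This coupling has $\far\ge\eta^2\delta_f(a,b')$, so it is $c$-separated. It is an image of the coupling in Lemma~\ref{lem:path} with $k=1$, so it is $(\alpha,\alpha)$-hypercontractive. Letting $\alpha\to1$ forces $\tau\ge1$. Hence $\cR(\delta_f,c)=[1,\infty)^2$, and a linear scan attains it.

\paragraph{Lower bounds for probability distributions.}
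Suppose that the entries of $x,y$ come from a fixed finite set of positive numbers. Let $\Lambda=Cd$ for a large constant $C$, and define the distribution $P_x=(x,\Lambda-\|x\|_1)/\Lambda$. Then
\[
\Lambda D_f(P_x\parallel P_y)=D(x,y)+\delta_f(\Lambda-\|x\|_1,\Lambda-\|y\|_1).
\]
As $C\to\infty$, the last term is $(f'_+(1)+o(1))\,\big|\|x\|_1-\|y\|_1\big|$. Moreover $\delta_f(a,b)\ge f'_+(1)|a-b|$. So for any fixed $\eta>0$ and large $C$,
\begin{equation}\label{eq:simplex}
D(x,y)\le\Lambda D_f(P_x\parallel P_y)\le\chi D(x,y)+\eta d,
\end{equation}
where $\chi=1$ if $f$ is differentiable at $1$, and $\chi=2$ otherwise. In Appendix~\ref{app:lower}, the gap between the near and far distances has slack $\Omega(d)$. So \eqref{eq:simplex} transfers that lower bound, with approximation $c/\chi$. This completes the proof of Theorem~\ref{thm:f}.

\paragraph{Hardness under SETH.}
We use two known results. First, randomized SETH implies that for each $\gamma>0$ there is $C$ such that no randomized $O(n^{2-\gamma})$-time algorithm decides whether two families of $n$ subsets of $[m]$, with $m=C\log n$, contain a disjoint pair~\cite{wil05}.

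Second, for every $2\le T\le m$, set disjointness on $[m]$ has a polynomial-time Merlin--Arthur protocol with the following properties~\cite{rub18}. Merlin sends Alice $O((m\log T)/T)$ bits. Then $O(\log m)$ shared coins are tossed, and Bob sends Alice $O(T\log T)$ bits. If the sets are disjoint, some message of Merlin makes Alice always accept. If not, she rejects with probability at least $1/2$, whatever Merlin sends.

Let $f$ not be tame. Suppose that some data structure has approximation $c$, preprocessing time $n^kd^{O(1)}$ and query time $n^{1-\eps}d^{O(1)}$, with $k\ge1\ge\eps$. By splitting the data into groups of size $n^{1/k}$, we can answer $n$ queries on $n$ points in total time $n^{2-\eps/k}d^{O(1)}$. Take the $C$ that corresponds to $\gamma=\eps/(3k)$. Choose a constant $T$ for which Merlin has at most $n^\gamma$ messages. Bob then has a constant number $H$ of messages. Solve \eqref{eq:gadget} with $L=4cH$; by continuity the solution may be taken rational.

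For each message of Merlin we build one instance. Its coordinates are the pairs consisting of a coin string and a message of Bob, so $d=(\log n)^{O(1)}$. A set of Alice becomes the data point with entry $a$ where she rejects and $a'$ where she accepts. A set of Bob becomes the query with entry $b'$ at the message he sends for each coin string, and $b$ elsewhere.

For a disjoint pair and the right message of Merlin, the combination $(a,b')$ never occurs. So $D\le ds$, where $s=\delta_f(a,b)+\delta_f(a',b)+\delta_f(a',b')$. For an intersecting pair, we always have $D\ge d\,\delta_f(a,b')/(2H)$, which exceeds $2cds$ by $\Omega(d)$. By \eqref{eq:simplex}, a $c$-approximation for $D_f$ distinguishes the two cases. The total time is $n^{2-2\gamma}(\log n)^{O(1)}$, which contradicts SETH. \qed

\section{Proof of Corollary~\ref{cor:mil}}\label{app:mil}

For part~1, let $w$ be the reference distribution. Then $D_f(P\parallel Q)=\sum_iw_i\delta_f(P(i)/w_i,Q(i)/w_i)$ is an additive distance on $I^d$. Continuing $f$ along supporting lines outside $[\kappa^{-2},\kappa^2]$ makes it tame without changing $\delta_f$ on $I\times I$. By Lemma~\ref{lem:tame} and homogeneity, this restriction is regular. So Theorem~\ref{thm:upper} and the first paragraph of Appendix~\ref{app:f} apply. For the lower bound, use the distributions $P_x$ of Appendix~\ref{app:f} with $x\in I^d$. For large $C$, their densities with respect to $P_{(1,\dots,1)}$ lie in $I$.

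For part~2, each $f_\lambda$ with $0<\lambda<1$ is smooth and tame. The first expression in \eqref{eq:mil} is monotone in each mass and homogeneous in the two together. So rounding the masses down to the grid $p_0(1+\eta)^j$ changes $\mil$ by a factor of at most $1+\eta$. There are constantly many pairs of a rounded data mass and a rounded query mass. For each pair, $\mil$ is a multiple of some $D_{f_\lambda}$ with $\lambda/(1-\lambda)\in I$. We apply Theorems~\ref{thm:f} and~\ref{thm:dichotomy} to each pair. For the lower bound at a given $\lambda$, give all data points one mass and the query another, in the ratio $\lambda:(1-\lambda)$.

Finally, $f_\lambda(t)/\lambda\to t\ln t-t+1$ as $\lambda\to0$, and this limit is not tame. So for every $L$, inequality \eqref{eq:gadget} has a solution for $f_\lambda$ with a small enough constant $\lambda$. The reduction from SETH uses only one value of $L$, and therefore applies. \qed

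\section{Proof of Theorem~\ref{thm:lp}}\label{app:lp}

By definition, $\rho_p(c)$ is the supremum of $\rho=\alpha+\beta-1$ over real $(\alpha,\beta)$-hypercontractive pairs with $\|X'-Y\|_p>c\|X-Y\|_p$.

\paragraph{Upper bound.}
Take such a pair with $\rho>0$. Translate and scale it so that $\E X=0$, $\|X-Y\|_p\le1$ and $\|X'-Y\|_p\ge c$. Put $\alpha'=\alpha/(1+\rho)$ and $\beta'=\beta/(1+\rho)$, which sum to one. Let
\[
\Delta=|X-Y|,\qquad Z=\max\{|X|,|Y|\},\qquad V=|X|^{\alpha'}|Y|^{\beta'},\qquad v_s=\|V\|_s .
\]
Since $Z-\Delta\le V\le Z$, we have $\|Z\|_s\le v_s+1$ for $2\le s\le p$. In particular, $c\le2(v_p+1)$.

By \eqref{eq:corr}, the correlation of $X$ and $Y$ is at most $\sqrt{1-\rho}\le1-\rho/2$. Thus $1\ge\E\,\Delta^2\ge\frac\rho2\E(X^2+Y^2)$, and so $v_2^2\le2/\rho$.

Apply \eqref{eq:hyper} with $u(t)=v(t)=|t|^s$, followed by the AM--GM inequality, to get
\begin{equation}\label{eq:moments}
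v_{s(1+\rho)}^s\le\E\big[\alpha'|X|^s+\beta'|Y|^s\big].
\end{equation}
The right side is at most $\E Z^s$, so
\begin{equation}\label{eq:crude}
v_{s(1+\rho)}\le v_s+1\qquad(2\le s\le p).
\end{equation}

For small $s$ we use the sharper bound $\alpha'|X|^s+\beta'|Y|^s\le V^s+s^2Z^{s-2}\Delta^2$. It is immediate if $\Delta\ge Z/2$. Otherwise $\big|\ln|X|-\ln|Y|\big|\le2\Delta/Z$, and it follows by bounding the second derivative of $t\mapsto e^{st}$ by $s^2Z^s$.

Let $p_0=\min\{p,2/\rho\}$ and $\bar v_s=\max\{v_s,p_0\}$. For $2\le s\le p_0$, H\"older's inequality gives $\E Z^{s-2}\Delta^2\le(\bar v_s+1)^{s-2}\le e\,\bar v_s^{\,s-2}$. So \eqref{eq:moments} yields
\[
\bar v_{s(1+\rho)}^{\,2}\le\bar v_s^{\,2}\big(1+es^2/\bar v_s^{\,2}\big)^{2/s}\le\bar v_s^{\,2}+2es .
\]
Summing over $s=2(1+\rho)^j\le p_0$ gives $v_{p_0}^2=O(p_0/\rho)$.

If $p\rho\le2$, then $c^2=O(p/\rho)$. Together with $\rho\le2/p$, this gives $\rho=O(\min\{p/c^2,1/c\})=O(\ln(1+p/c)/c)$.

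If $p\rho>2$, apply \eqref{eq:crude} to go from $p_0$ to $p$. We get $c\rho\le C\ln(p\rho)=C\ln(c\rho)+C\ln(p/c)$ for an absolute constant $C$. This implies both $p/c\ge1/C$ and $c\rho\le O(1)+2C\ln(p/c)$. Hence $c\rho=O(\ln(1+p/c))$.

\paragraph{Lower bound when $p=O(c)$.}
Take a uniform point of $\{0,1\}^N$, and resample one random coordinate. The transition operator $T$ is positive semidefinite. Let $2\alpha-1=1/(2N)$, and let $g\ge0$ have $\E\,g^2=1$. The logarithmic Sobolev inequality~\cite{gross75} states that $\Ent(g^2)\le2\sum_i\E\Var_i(g)$, where $\Ent(g^2)=\E[g^2\ln g^2]$ and $\Var_i$ is the variance over coordinate $i$. Therefore
\[
\langle g,Tg\rangle\le1-\frac{\Ent(g^2)}{2N}\le e^{-(2\alpha-1)\Ent(g^2)}\le\|g\|_{1/\alpha}^2 .
\]
The last step is Jensen's inequality under the density $g^2$. By Cauchy--Schwarz for $T$, the two points are $(\alpha,\alpha)$-hypercontractive, and so are their coordinate sums $X$ and $Y$.

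We have $|X-Y|\le1$. The variable $X'-Y$ is distributed as half a sum of $2N$ independent signs, so $\|X'-Y\|_p=\Omega(\sqrt{N\min\{p,N\}})$~\cite{hit93}. Taking $N=\lceil C\max\{c,c^2/p\}\rceil$ for a large constant $C$ gives $\rho_p(c)=\Omega(\min\{1/c,p/c^2\})$. This proves the claim when $p\le C'c$, for any fixed $C'$.

\paragraph{Lower bound when $p>C'c$.}
Put $k=\lceil6c\rceil\le7c$, $\rho=\min\{1/3,\ln(p/c)/(84c)\}$ and $\alpha=(1+\rho)/2$. Let $\eta$ be the absolute constant of Lemma~\ref{lem:path}. Set $z_j=e^{-t_j}$, where $t_j=\rho^{-1}\ln(1/\eta)(1+6\rho)^{j-1}$. Then $z_1\le\eta$, and
\[
(1-\alpha)t_j-\alpha t_{j-1}=(2\rho-3\rho^2)t_{j-1}\ge\rho t_{j-1}\ge\ln(1/\eta).
\]
So the lemma applies. Moreover, $t_k\le\rho^{-1}\ln(1/\eta)e^{42c\rho}=O(\sqrt{pc})$, which is at most $p$ when $C'$ is large. Thus $|X-Y|\le1$, while
\[
\|X'-Y\|_p\ge k(z_k/2)^{1/p}\ge k/(2e)>c .
\]
Hence $\rho_p(c)\ge\rho$. \qed

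\end{document}
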